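\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ber}{\mathrm{Ber}}

\title{\LARGE \bf
A Near-Quadratic Worst-Case Instability Bound for\\ Unexploitable Ordinal Learning in Matching Markets
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Agents in a two-sided matching market can learn a stable matching by trial and error, but they can also profit from manipulating the learning process. A natural remedy is to tolerate some blocking pairs in exchange for removing the incentive to manipulate. Our first result shows how costly this is for mechanisms, possibly randomized, that match $n$ proposers with $n$ acceptors on the basis of complete strict rankings. If such a mechanism is exactly strategy-proof for both sides, in the sense of stochastic dominance, then on some profile it leaves $\Omega(n^2/\log^{10} n)$ blocking pairs in expectation. This strengthens Roth's impossibility theorem from a single blocking pair to within a polylogarithmic factor of all $n^2$ pairs. Our second result concerns completely uncoupled learning policies that stay below this bound in every market. In some market, a single agent can then spend more time with its top choices by interchanging the utilities of two partners. If the policies depend only on rankings, the market can be chosen so that this raises the agent's long-run utility. The gain is strictly positive, although it may be very small.
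\end{abstract}

\section{Introduction}

Whoever sets the rules of a two-sided market, whether for hospitals and residents or for employers and freelancers, would like two things from them. The first is \emph{stability}: there should be no blocking pair of agents who would both rather be with each other. The second is \emph{strategy-proofness}: nobody should benefit from acting on false preferences. Deferred acceptance delivers the first \cite{gale1962college}, and it delivers the second for the proposing side \cite{dubins1981, roth1982}. Roth proved that no stable mechanism is strategy-proof for both sides \cite{roth1982}.

The same tension appears when there is no clearinghouse and agents discover their preferences by matching repeatedly. Several policies are known to reach stability in such markets \cite{liu2021bandit, etesami2024, shah2024optimal}. Shah, Ferguson, and Marden \cite{shah2024trial} proved that trial and error suffices even when neither side knows its preferences. They also proved that the acceptors can \emph{exploit} the proposers' policy to secure their own favorite stable matching, and they asked when exploitation is possible more generally. Learning rules for general games are known to be exploitable if they always reach an equilibrium \cite{schipper} or always maximize welfare \cite{shah2026fragility}.

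These impossibility results concern rules that reach their target. They leave room for a compromise, since a market with $n$ agents per side has $n^2$ pairs, and a designer might gladly accept $n \log n$ or even $n^{1.9}$ blocking pairs in return for rules that nobody can exploit. There are reasons for optimism. Incentives to manipulate fade in certain large random markets \cite{immorlica2005, kojima2009}, and approximate stability can be combined with approximate truthfulness for students in school-optimal matching with large capacities \cite{kannan2015}.

The closest earlier work studies this compromise directly. Ravindranath et al.\ \cite{ravindranath2021} trace the tradeoff numerically in small markets. Sugano \cite{sugano2025} uses linear programming to minimize instability among mechanisms that are strategy-proof for both sides, and solves the deterministic case with three agents per side. Kuwahara and Sugano \cite{kuwahara2026} find the exact worst-case instability at every market size under the stronger requirement of weak group strategy-proofness. For randomized mechanisms that need only deter individuals, disjoint copies of a small counterexample give a bound that is linear in $n$, and we know of no superlinear bound in the literature.

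This paper therefore asks \textbf{how many blocking pairs a market must tolerate if no agent on either side is to be able to exploit it}. Our first result (Theorem \ref{thm:mech}) shows that, for mechanisms based on rankings, the worst-case answer is $n^2$ up to a polylogarithmic factor. In particular, no such mechanism that is strategy-proof for both sides guarantees $O(n^{2-\varepsilon})$ blocking pairs for any $\varepsilon > 0$. Our second result (Theorem \ref{thm:learn}) transfers this bound to completely uncoupled learning policies, with no restriction on their memory or speed.

\section{Model}

We first describe markets and the mechanisms that operate on them. We then recall the repeated interaction studied in \cite{shah2024trial}.

\subsection{Markets and Mechanisms}

A market $(\PP, \A, \mathbf{U})$ consists of a set $\PP$ of $n$ \emph{proposers}, a set $\A$ of $n$ \emph{acceptors}, and a utility function $U_i$ for each agent $i$. This function assigns distinct values in $(0,1)$ to the agents on the other side, and the value $0$ to being unmatched. It induces a strict \emph{ranking} $\succ_i$ of the other side, and we write $\succ$ for the profile of all rankings. A \emph{top set} of $\succ_i$ is an initial segment of that ranking.

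In a \emph{matching} $\mu$, each agent $i$ has at most one partner $\mu_i$. A proposer and an acceptor form a \emph{blocking pair} if each strictly prefers the other to its outcome in $\mu$. We write $b(\mu)$ for the number of blocking pairs. Thus $0 \le b(\mu) \le n^2$, and $\mu$ is \emph{stable} when $b(\mu) = 0$.

A \emph{mechanism} maps each profile $\succ$ to a probability distribution over matchings. Let $x_{ij}(\succ) = x_{ji}(\succ)$ be the probability that it matches $i$ with $j$. The mechanism is \emph{strategy-proof} if
\begin{equation}\label{eq:sp}
    \sum_{j \in S} x_{ij}(\succ) \ \ge\ \sum_{j \in S} x_{ij}(\succ_i', \succ_{-i})
\end{equation}
for every profile $\succ$, every agent $i \in \PP \cup \A$, every ranking $\succ_i'$, and every top set $S$ of $\succ_i$. This is the usual stochastic dominance definition. It is equivalent to truthful reporting maximizing expected utility for every $U_i$ consistent with $\succ_i$.

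\subsection{Policies and Learning}

At each timestep $t = 1, 2, \dots$, every proposer approaches at most one acceptor, and every acceptor then accepts at most one of the proposals it has received. This produces a matching $\mu^t$, and each agent $i$ observes $U_i(\mu_i^t)$.

A policy $\pi_i$ is \emph{completely uncoupled} if it chooses actions, possibly at random, using only the agent's own past actions and utilities and, for an acceptor, the proposals it has received. Different agents may use different policies. A collection of policies is \emph{ordinal} if the law of $(\mu^1, \mu^2, \dots)$ is the same in any two markets with the same rankings. For example, the basic trial-and-error policies PTL and ATL of \cite{shah2024trial}, started with all agents discontent, are ordinal because they use utilities only in comparisons.

The \emph{instability} of a collection of policies in a market is
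\[
    \limsup_{T \to \infty} \frac{1}{T} \sum_{t=1}^T \Ex[b(\mu^t)].
\]

\section{The Instability of Strategy-Proof Matching}

We begin with mechanisms, which see every ranking and face no limits on communication or computation. Theorem \ref{thm:mech} shows that incentives alone keep them far from stability.

\begin{theorem}\label{thm:mech}
There are constants $c > 0$ and $n_0$ such that, for every $n \ge n_0$ and every strategy-proof mechanism for $n$ proposers and $n$ acceptors, there is a profile of rankings on which
\[
    \Ex[b(\mu)] \ \ge\ \frac{c\, n^2}{\log^{10} n}.
\]
\end{theorem}

Since $b(\mu) \le n^2$, the bound is optimal up to the logarithmic factor. By restriction, it also applies to mechanisms that allow agents to declare partners unacceptable. If \eqref{eq:sp} is imposed on only one side, deferred acceptance has no blocking pairs at all.

\subsection*{A Market with Hidden Layers}

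The proof uses one random profile that is hard for all strategy-proof mechanisms. We describe it here and analyze it in the Appendix. Agents are arranged in layers, and each carries a bit. Stability determines, layer by layer, whether an agent is matched to the layer below it, and the bit records the answer. A strategy-proof mechanism, however, can combine the relevant information only along \emph{trees} of distinct agents. We design the bits so that the size of the smallest informative tree doubles from one stage of layers to the next, until it exceeds the size of the market.

Several ingredients have precedents. The layer-by-layer behavior echoes the link between stable matching and comparator circuits \cite{mayr1992}. Expanding a planted distribution over subgraphs is standard in the low-degree method \cite{kunisky2019}, and the distinguishing power of tree counts is studied in \cite{dvorak2010}. The biases $p_s$ below follow the classical Wright--Fisher chain. The proof does not rely on results from these works.

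Let $L$ be the smallest odd integer with $L \ge \log_2 n$. On each side, fix $\lfloor n/3 \rfloor$ agents to be \emph{active}, and call the others \emph{reserves}.

\vspace{.2cm}
\noindent\textbf{Bits.} Algorithm \ref{alg:bits} generates \emph{bits} $v_0, \dots, v_{L^2}$ and \emph{coins} $y_1, \dots, y_{L^2}$ in $L$ stages of $L$ steps, using fresh randomness for each draw. In each stage, one coin overwrites the current bit and the other coins serve as decoys.

\begin{algorithm}
\caption{Bit sequence}\label{alg:bits}
\begin{algorithmic}
\State set $p_0 = 1/2$ and draw $v_0 \sim \Ber(p_0)$
\For{stage $s = 1, \dots, L$}
    \State draw $J_s$ uniformly from $\{1, \dots, L\}$
    \For{$h = 1, \dots, L$}
        \State set $\ell = (s-1)L + h$ and draw $y_\ell \sim \Ber(p_{s-1})$
        \State set $v_\ell = y_\ell$ if $h = J_s$, and $v_\ell = v_{\ell-1}$ otherwise
    \EndFor
    \State set $p_s$ to the average of the $L$ coins of stage $s$
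\EndFor
\end{algorithmic}
\end{algorithm}

The variables $v_0, J_1, \dots, J_L$ are independent of one another and of the coins. Hence, given all the coins, $v_{sL} \sim \Ber(p_s)$.

\vspace{.2cm}
\noindent\textbf{Cells.} The \emph{cell} $C_\ell$ of step $\ell = (s-1)L + h$ has two parts.
\begin{itemize}
    \item Its \emph{visible part} is $(\ell, p, d)$, where $p = p_{s-1}$ and $d$ is the number of ones among the first $h-1$ coins of stage $s$.
    \item Its \emph{hidden part} is $(\text{early}, v_{\ell-1})$ if $h < J_s$, the single symbol ``reset'' if $h = J_s$, and $(\text{late}, v_{\ell-1})$ if $h > J_s$.
\end{itemize}
Given all the coins, the hidden part has the law
\begin{equation}\label{eq:q}
q(C) = \frac{1}{L} \cdot
\begin{cases}
    (L-h)\,p & (\text{early}, 1), \\
    (L-h)(1-p) & (\text{early}, 0), \\
    1 & \text{reset}, \\
    d & (\text{late}, 1), \\
    h-1-d & (\text{late}, 0).
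\end{cases}
\end{equation}
This law depends on the coins only through the visible part. We consider only cells of positive probability. They satisfy $q(C) \ge 1/L^2$, and for $L \ge 5$ there are at most $5L^3(L+1) \le 6L^4$ of them.

\vspace{.2cm}
\noindent\textbf{Types.} Each active proposer draws a uniformly random even \emph{layer} $\ell \in \{0, \dots, L^2\}$, and each active acceptor draws a uniformly random odd one. There are $(L^2+1)/2$ layers on each side. The agent then runs its own copy of Algorithm \ref{alg:bits} and receives the \emph{type}
\[
    \theta = (\ell, C_\ell, y_\ell, v_\ell, C_{\ell+1}),
\]
where undefined entries are omitted. All of this is done independently across agents.

We call the agent an \emph{upper member} of $C_\ell$ and a \emph{lower member} of $C_{\ell+1}$. Its coin is $y_\ell$ and its bit is $v_\ell$. The \emph{visible part} of its type consists of $\ell$, $y_\ell$, and the visible parts of its cells. In the last layer, this determines $p_L$. The words visible and hidden only organize the analysis, as the mechanism sees nothing but rankings.

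\vspace{.2cm}
\noindent\textbf{Rankings.} Each active agent $i$ assigns a \emph{tier} $\tau_{ij} \in \{1,2,3,4\}$ to each active agent $j$ on the other side, and ranks
\[
    \text{tier } 1 \succ \text{tier } 2 \succ \text{tier } 3 \succ \text{reserves} \succ \text{tier } 4.
\]
Reserves rank active agents above reserves. Within each of these blocks, agents are ordered by a fixed index. An active pair is a \emph{link} if both of its tiers are at most $3$.

A pair can be a link only if it consists of a lower member and an upper member of the same cell $C$. Such a pair is a link with probability
\begin{equation}\label{eq:link}
    \frac{1}{6L^2 q(C)} \in \Big[\frac{1}{6L^2}, \frac{1}{6}\Big],
\end{equation}
except that an agent in layer $0$ with bit $0$ has no links. On a link in a cell of step $\ell$, the upper member puts the lower one in tier $1$. The lower member puts the upper one in tier $2$ if the latter's coin satisfies $y_\ell \equiv \ell \pmod 2$, and in tier $3$ otherwise.

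For an active proposer $k$ and an active acceptor $l$, these rules specify the probability $\kappa_{\alpha\beta}(\theta_k, \theta_l)$ that $(\tau_{kl}, \tau_{lk}) = (\alpha, \beta)$, for all $\alpha, \beta \le 3$. We complete the law by giving
\begin{itemize}
    \item $(\alpha, 4)$ probability $\frac16 - \sum_\beta \kappa_{\alpha\beta}$,
    \item $(4, \beta)$ probability $\frac16 - \sum_\alpha \kappa_{\alpha\beta}$, and
    \item $(4,4)$ probability $\sum_{\alpha,\beta} \kappa_{\alpha\beta}$.
\end{itemize}
Given the types, different pairs are independent. Whatever the types are, each single tier has the law $\nu = (\frac16, \frac16, \frac16, \frac12)$.

\vspace{.2cm}
In the Appendix, we show that any matching with few blocking pairs reveals the bits of most agents in the last layer, whereas no strategy-proof mechanism can do so.

\section{Exploiting Nearly Stable Learning}

We now return to decentralized markets. The exploitation in \cite{shah2024trial} is carried out by an entire side against one particular policy. Theorem \ref{thm:learn} shows that redesigning the policies cannot remove even the simplest individual deviations, unless the new policies are nearly quadratically unstable in some market. The deviation in question is a \emph{swap policy}, defined below.

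\begin{theorem}\label{thm:learn}
Let $c$ and $n_0$ be as in Theorem \ref{thm:mech}, and let $n \ge n_0$. Consider any completely uncoupled policies whose instability is less than $c n^2/\log^{10} n$ in every market with $n$ agents per side. Then there exist a market, an agent $i$, a top set $S$ of $\succ_i$, and a swap policy for $i$ such that
\begin{equation}\label{eq:gain}
    \limsup_{T \to \infty} \frac{1}{T} \sum_{t=1}^T \Big( \Prob'[\mu_i^t \in S] - \Prob[\mu_i^t \in S] \Big) > 0,
\end{equation}
where the prime refers to play in which $i$ alone switches to the swap policy. If the policies are ordinal, the market can be chosen so that also
\begin{equation}\label{eq:util}
    \limsup_{T \to \infty} \frac{1}{T} \sum_{t=1}^T \Big( \Ex'[U_i(\mu_i^t)] - \Ex[U_i(\mu_i^t)] \Big) > 0.
\end{equation}
\end{theorem}

When the policies induce a finite Markov chain, as trial-and-error policies do, both expressions are ordinary limits.

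\subsection*{Swap Policy}

A swap policy is specified by two partners $j$ and $k$ that are consecutive in the agent's ranking, together with their utilities. The agent keeps its prescribed policy $\pi_i$ but edits the utilities that $\pi_i$ receives, as in Algorithm \ref{alg:swap}. The result is again completely uncoupled and keeps no additional state. The profitable swap depends on the market, and we do not claim that the agent can find it from its own observations.

\begin{algorithm}
\caption{Swap policy at timestep $t$}\label{alg:swap}
\begin{algorithmic}
\Require $\pi_i$, $j$, $k$, $U_i(j)$, $U_i(k)$
\State play the action $a$ chosen by $\pi_i$ and observe utility $u$
\If{$a = j$ and $u > 0$}
    \State pass $U_i(k)$ to $\pi_i$
\ElsIf{$a = k$ and $u > 0$}
    \State pass $U_i(j)$ to $\pi_i$
\Else
    \State pass $u$ to $\pi_i$
\EndIf
\end{algorithmic}
\end{algorithm}

In the Appendix, we view the long-run frequencies of the policies as a mechanism and apply Theorem \ref{thm:mech} to it.

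\section{Conclusion}

We asked whether a matching market can be protected from exploitation by relaxing stability. For mechanisms based on rankings, exact protection of both sides costs $n^2$ blocking pairs in the worst case, up to a polylogarithmic factor. The same holds for ordinal learning policies, so the vulnerability of trial and error is shared by every such policy that is even roughly stable in this sense.

The results have three limitations. They concern worst-case markets, and the exponent $10$ has not been optimized. They concern exact incentives and give no useful lower bound on the size of the gain. Finally, for policies that use the numerical values of utilities, we obtain a gain in the frequency of top choices but not necessarily in average utility. Whether such policies can escape the bound when only average utility matters is a natural next question.

\appendix

We first record two properties of strategy-proof mechanisms and then prove Theorems \ref{thm:mech} and \ref{thm:learn}. Throughout, $n$ is sufficiently large.

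\subsection{Strategy-proof mechanisms}

A \emph{swap} exchanges two consecutive entries of a ranking. The following property is standard (see \cite{mennle2021}). It is our only use of strategy-proofness, and it needs \eqref{eq:sp} only for rankings that differ by a swap.

\begin{claim}\label{claim:swap}
If agent $i$ swaps $j$ and $k$, then $x_{ij} + x_{ik}$ is unchanged, and so is $x_{il}$ for every $l \notin \{j,k\}$.
\end{claim}

\begin{proof}
The two rankings share all of their top sets except those that separate $j$ from $k$. Applying \eqref{eq:sp} in both directions shows that each shared top set has the same total probability under both rankings. Each quantity in the claim is a difference of two such totals.
\end{proof}

The next claim says that a chain of influence cannot loop back into itself.

\begin{claim}\label{claim:cycle}
Let $k_0, k_1, \dots, k_{r+1}$ be agents from alternating sides, where $k_0, \dots, k_r$ are distinct and $k_{r+1} = k_g$ for some $1 \le g \le r-3$. For each $u \in \{1, \dots, r\}$, fix two rankings of $k_u$ that differ only in the position of $k_{u+1}$. Let $\Delta_u$ be the operator that takes the difference of a function between these two rankings. Then, for any rankings of the other agents,
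\[
    \Delta_1 \cdots \Delta_r \, x_{k_0 k_1} = 0.
\]
\end{claim}

\begin{proof}
Moving $k_{u+1}$ one position at a time writes $\Delta_u$ as a sum of differences across swaps involving $k_{u+1}$. By linearity, we may assume that each $\Delta_u$ is a single such difference. The operators act on different agents and hence commute. Write $D$ for their product, and suppose that $D x_{k_0 k_1} \ne 0$.

If $1 \le u \le r$ and $D x_{k_{u-1} k_u} \neq 0$, then by Claim \ref{claim:swap} the swap of $k_u$ must involve $k_{u-1}$. It therefore exchanges $k_{u-1}$ and $k_{u+1}$, and Claim \ref{claim:swap} gives
\[
    D x_{k_u k_{u+1}} = -D x_{k_{u-1} k_u} \ne 0.
\]
By induction, this holds for every $u \le r$, so $D x_{k_r k_g} \ne 0$. But the swap of $k_g$ exchanges $k_{g-1}$ and $k_{g+1}$, neither of which is $k_r$. It thus leaves $x_{k_g k_r}$ unchanged, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mech}}

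Fix a strategy-proof mechanism. Draw the random profile $\succ$ of Section III, and then draw $\mu$ from the mechanism. Unless stated otherwise, expectations are over both draws. Define $\phi(\theta) = p_L - v_{L^2}$ for a type $\theta$ in layer $L^2$, and $\phi(\theta) = 0$ for all other types.

We first show that trees carry no information about $\phi$. A \emph{labeled graph} is a bipartite graph on active agents in which each edge $e = kl$, with $k \in \PP$, carries a label $(\alpha, \beta) \in \{1,2,3\}^2$. We write $\kappa_e = \kappa_{\alpha\beta}(\theta_k, \theta_l)$.

\begin{claim}\label{claim:tree}
If $G$ is a labeled tree containing the agent $i$, then $\Ex\big[\phi(\theta_i) \prod_{e \in G} \kappa_e\big] = 0$.
\end{claim}

\begin{proof}
Condition throughout on the visible parts of all types. The types remain independent, and by \eqref{eq:q} the hidden part of each cell of each type has law $q$. We may assume that $i$ is in layer $L^2$. We may also assume that every edge joins consecutive layers, has the label prescribed for a link, and has endpoints that agree on the visible part of the cell between them. Otherwise the integrand is zero.

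\emph{Step 1: A Markov chain on a tree.} By \eqref{eq:link}, the product $\prod_e \kappa_e$ equals a constant times $W V$. Here $V$ is the product of the bits of the layer-$0$ agents in $G$, and $W$ has one factor for each edge. That factor is $1/q(C)$ if the endpoints share a cell $C$, and $0$ otherwise.

Reweighting the types by $W$ gives a probability law $\Q$. Indeed, $\Q$ is sampled by drawing $\theta_i$ and then moving outward along $G$, drawing each new type conditionally on the cell it shares with its parent. Since the shared cell has law $q$ at both endpoints, every type keeps its original marginal law. In particular, $\Ex_\Q[\phi(\theta_i)] = 0$. It suffices to show that, under $\Q$, the bit of $i$ is independent of the bits in layer $0$.

Replace each agent of $G$ in layer $\ell$ by a path of variables. The path is $(C_\ell, C_{\ell+1})$ if $L$ does not divide $\ell$, and $(C_\ell, v_\ell, C_{\ell+1})$ if it does, with undefined cells omitted. When $\ell = sL$, the hidden part of $C_{\ell+1}$ is a function of $v_\ell$ and $J_{s+1}$, so the two cells are independent given $v_\ell$. Along each edge of $G$, merge the two copies of the shared cell.

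The result is a tree $G'$. Under $\Q$, its variables form a Markov chain indexed by $G'$, and two adjacent variables have the joint law that they have within a single type. We say that a bit node from layer $sL$ has \emph{level} $s$. Adjacent cell nodes always belong to the same stage.

\emph{Step 2: One bit from the level below reveals nothing.} Let $w'$ and $w$ be bit nodes of levels $s-1$ and $s$ that are joined by a path of cell nodes. We claim that $w'$ and $w$ are independent.

The cells on the path belong to stage $s$. Follow their hidden parts, starting from $w'$, and merge $(\text{early}, 0)$ and $(\text{early}, 1)$ into one symbol. The first cell is a reset with probability $1/L$ and is early otherwise, regardless of $w'$. From an early cell at position $h$ of the stage, a move to position $h-1$ always gives an early cell. A move to position $h+1$ gives a reset with probability $1/(L-h)$ and an early cell otherwise.

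None of these probabilities depends on the bit stored in an early cell. The merged sequence is therefore a Markov chain whose law does not depend on $w'$. The last cell has $h = L$, so it is not early and is unaffected by the merging. Together with a coin on which we have conditioned, it determines $w$. This proves the independence.

\emph{Step 3: Counting.} Root $G'$ at the bit of $i$. Call a bit node \emph{informative} if it is not independent of the collection of level-$0$ bits in its subtree. We show, by induction from the leaves, that the subtree of an informative node $w$ of level $s$ contains at least $2^s$ nodes of level $0$. For $s = 0$, the node itself suffices.

Let $s \ge 1$. The \emph{children} of $w$ are the bit nodes reached from $w$ by moving away from the root through cell nodes only. Their levels are at least $s-1$. Given the children, the level-$0$ bits in their respective subtrees are independent across children and independent of $w$. For an uninformative child, the conditional law of these bits does not depend on the child's value. Since $w$ is informative, it follows that $w$ is not independent of the collection of its informative children.

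If some informative child has level at least $s$, the induction hypothesis gives the bound. Otherwise all informative children have level $s-1$, and by Step 2 there are at least two of them. Their subtrees are disjoint and together contain at least $2 \cdot 2^{s-1}$ nodes of level $0$. This completes the induction.

The root has level $L$, while $G$ has at most $n/3 < 2^L$ agents in layer $0$. Hence the root is not informative, as required.
\end{proof}

Claims \ref{claim:cycle} and \ref{claim:tree} combine into an exact identity.

\begin{claim}\label{claim:zero}
For every active acceptor $i$ and every reserve proposer $j$, we have $\Ex[\phi(\theta_i)\, x_{ij}(\succ)] = 0$.
\end{claim}

\begin{proof}
Let $\delta_\alpha$ be the point mass on tier $\alpha$. Given the types, the law of the two tiers of an active pair is
\[
    \nu \otimes \nu + \sum_{\alpha, \beta \le 3} \Big(\kappa_{\alpha\beta} - \frac{1}{36}\Big) (\delta_\alpha - \delta_4) \otimes (\delta_\beta - \delta_4).
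\]
Indeed, this expression has the correct entries for $\alpha, \beta \le 3$ and the correct marginals, which determine the remaining entries. Multiplying over all active pairs and expanding gives
\begin{equation}\label{eq:expand}
    \Ex[\phi(\theta_i)\, x_{ij}] = \sum_H \Ex\Big[\phi(\theta_i) \prod_{e \in H} \Big(\kappa_e - \frac{1}{36}\Big)\Big] \, \hat{x}(H).
\end{equation}
The sum is over labeled graphs $H$ on all active agents. The number $\hat{x}(H)$ is the integral of $x_{ij}$ against a product of signed measures, one for each tier. On an edge $kl$ with label $(\alpha, \beta)$, the tiers $\tau_{kl}$ and $\tau_{lk}$ have the measures $\delta_\alpha - \delta_4$ and $\delta_\beta - \delta_4$. Every other tier has the measure $\nu$. In particular, $\hat{x}(H)$ does not depend on the types. We show that every term of \eqref{eq:expand} vanishes.

\noindent\textit{Case 1: The component of $i$ in $H$ contains a cycle.} Take a shortest path from $i$ to that cycle and continue once around it. With $k_0 = j$ and $k_1 = i$, this gives a sequence as in Claim \ref{claim:cycle}, because the reserve $j$ is not a vertex of $H$. Fix all tiers except $\tau_{k_u k_{u+1}}$ for $1 \le u \le r$. Changing $\tau_{k_u k_{u+1}}$ moves only $k_{u+1}$ in the ranking of $k_u$. Integrating over these $r$ tiers thus gives an expression $\Delta_1 \cdots \Delta_r x_{ij}$, which is zero. Hence $\hat{x}(H) = 0$.

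\noindent\textit{Case 2: The component of $i$ in $H$ is a tree.} Expand the product in \eqref{eq:expand} as a linear combination of products $\prod_{e \in H'} \kappa_e$ over subgraphs $H' \subseteq H$. In each $H'$, the component of $i$ is a tree, possibly a single vertex. Types are independent, so the expectation factors over the components of $H'$. The factor containing $i$ is zero by Claim \ref{claim:tree}.
\end{proof}

Next, we show that few blocking pairs force the matching to reveal the bits. Let $\bar{b} = \Ex[b(\mu)]$. Let $N$ be the number of agents in layer $L^2$ for which exactly one of the following holds: the agent's bit is $0$, or $\mu$ matches the agent with a reserve.

\begin{claim}\label{claim:force}
$\Ex[N] \le (12L^3 + 30)\sqrt{\bar{b}} + O(L^5 n^{3/4})$.
\end{claim}

\begin{proof}
Write $b = b(\mu)$. On each side, at least $n/3$ reserves are not matched with active agents. An active agent that is unmatched, or whose partner is in its tier $4$, blocks with all such reserves on the other side. There are therefore at most $3b/n$ such active agents. Let $Z$ consist of them and their partners, so that
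\[
    |Z| \le 6b/n \le 6\sqrt{b}.
\]
Every active agent outside $Z$ is matched with a reserve or along a link.

Call an agent in layer $\ell \ge 1$ \emph{taken} if it is matched along a link to layer $\ell - 1$. Call an agent in layer $0$ taken if its bit is $0$. Call an agent in any layer $\ell$ \emph{marked} if its bit is congruent to $\ell$ modulo $2$. Let $E_\ell$ count the agents in layer $\ell$ that are taken or marked, but not both. Then $E_0 = 0$. Since $L^2$ is odd and the last layer has no upward links, $N \le E_{L^2} + |Z|$.

\emph{Step 1: One cell.} Fix a cell $C$ of step $\ell$. Among its lower members, let $X$ be those not taken and $X_C^*$ those not marked. Among its upper members, let $Y$ be those taken and $Y_C^*$ those marked. Members of $Y$ are matched with distinct members of $X$, so $|Y| \le |X|$.

Let $X'$ consist of the members of $X \setminus Z$ that are not matched along a link to $Y_C^*$, and let $Y' = Y_C^* \setminus (Y \cup Z)$. Every link between $X'$ and $Y'$ is a blocking pair, for the following reasons.
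\begin{itemize}
    \item The upper endpoint has the lower one in tier $1$, while its partner is a reserve or lies in tier $2$ or $3$.
    \item The lower endpoint is matched with a reserve, or along a link to an unmarked upper member of $C$. In the latter case $C$ has upper members with both bits, so it is a reset cell and their bits equal their coins. The partner then lies in tier $3$, while the marked endpoint lies in tier $2$.
\end{itemize}

Let $m_C = \min(|X'|, |Y'|)$, and let $z_C$ be the number of members of $C$ in $Z$. The definitions of $X'$ and $Y'$ give
\[
    |Y \cap Y_C^*| \ge \min(|X|, |Y_C^*|) - m_C - z_C.
\]
Write $f_C = \big| |X_C^*| - |Y_C^*| \big|$. Using $|Y| \le |X|$, we obtain
\begin{align*}
    |Y \triangle Y_C^*| &= |Y| + |Y_C^*| - 2|Y \cap Y_C^*| \\
    &\le \big| |X| - |Y_C^*| \big| + 2m_C + 2z_C \\
    &\le |X \triangle X_C^*| + f_C + 2m_C + 2z_C.
\end{align*}
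Over the cells of step $\ell$, the left side sums to $E_\ell$ and the first term on the right sums to $E_{\ell-1}$. Each agent belongs to at most two cells, so $\sum_C z_C \le 2|Z|$. Summing over all steps yields
\begin{equation}\label{eq:N}
    N \le \sum_C f_C + 2\sum_C m_C + 30\sqrt{b}.
\end{equation}

\emph{Step 2: Cells are balanced.} The sets $X_C^*$ and $Y_C^*$ consist of the lower and upper members of $C$ whose bits are congruent to $\ell$. Given $C_\ell = C$, the bits $v_{\ell-1}$ and $v_\ell$ have the same law: they are equal outside reset cells, and both are $\Ber(p)$ in a reset cell. All layers have the same expected size, so $\Ex|X_C^*| = \Ex|Y_C^*|$. These two counts are independent binomials with at most $n/3$ trials each. Hence $\Ex[f_C] \le \sqrt{n}$, and $\sum_C \Ex[f_C] \le 6L^4\sqrt{n}$.

\emph{Step 3: Links are plentiful.} Condition on the types, and fix a set of active proposers and a set of active acceptors. By Hoeffding's inequality, the number of links between them falls more than $n^{3/2}$ below its mean with probability at most $e^{-2n}$. There are at most $2^n$ choices of the two sets, so with probability at least $1 - e^{-n}$ this happens for none of them.

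On that event, \eqref{eq:link} shows that there are at least $m_C^2/(6L^2) - n^{3/2}$ links between $X'$ and $Y'$. Here we use that members of $X$ in layer $0$ have bit $1$. These links are blocking pairs, and different cells contribute different pairs. Therefore
\[
    \sum_C m_C^2 \le 6L^2\big(b + 6L^4 n^{3/2}\big).
\]
Since there are at most $6L^4$ cells, the Cauchy--Schwarz inequality gives
\[
    \sum_C m_C \le 6L^3\sqrt{b} + 15L^5 n^{3/4}.
\]
Substitute this into \eqref{eq:N} and take expectations. The claim follows from $\Ex\sqrt{b} \le \sqrt{\bar{b}}$ and from $N \le n$ on the exceptional event.
\end{proof}

We can now complete the proof. Summing Claim \ref{claim:zero} over all active acceptors $i$ and reserve proposers $j$ gives
\[
    \Ex\Big[\sum_i \phi(\theta_i)\, \mathbf{1}\{\mu_i \text{ is a reserve}\}\Big] = 0.
\]
Since $|\phi| \le 1$, replacing each indicator by the indicator that the bit of $i$ is $0$ changes the sum by at most $N$. After this replacement, an agent in the last layer contributes $p_L(1 - v_{L^2})$, whose mean is $\Ex[p_L(1-p_L)]$. Hence
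\[
    \Ex[N] \ge \frac{2\lfloor n/3 \rfloor}{L^2+1}\, \Ex[p_L(1-p_L)].
\]
Given $p_{s-1}$, the variable $L p_s$ is binomial with parameters $L$ and $p_{s-1}$, so
\[
    \Ex[p_s(1-p_s) \mid p_{s-1}] = \Big(1 - \frac1L\Big) p_{s-1}(1-p_{s-1}).
\]
It follows that $\Ex[p_L(1-p_L)] = \frac14 (1 - 1/L)^L \ge \frac{1}{16}$, and thus $\Ex[N] \ge n/(32L^2)$.

Because $L \le \log_2 n + 2$, the error term in Claim \ref{claim:force} is $o(n/L^2)$. Comparing the two bounds on $\Ex[N]$ gives $\sqrt{\bar{b}} \ge n/(400L^5)$ for all $n$ beyond a threshold that does not depend on the mechanism. Finally, $\bar{b}$ is an average over profiles, so some profile has at least $\bar{b} \ge c n^2/\log^{10} n$ blocking pairs in expectation. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:learn}}

For each profile of rankings, consider the market in which every agent values its $r$-th choice at $1 - r/(n+1)$. There are finitely many profiles and finitely many matchings. We can therefore choose one sequence of horizons $T \to \infty$ along which the average of the laws of $\mu^1, \dots, \mu^T$ converges in all of these markets. The limits define a mechanism, which by assumption has fewer than $c n^2/\log^{10} n$ expected blocking pairs on every profile.

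The proof of Theorem \ref{thm:mech} used \eqref{eq:sp} only for swaps. Hence there are a profile $\succ$, an agent $i$, a top set $S$ of $\succ_i$, and a swap of two entries $j, k$ of $\succ_i$ that raises $\sum_{l \in S} x_{il}$ by some $\gamma > 0$.

Suppose that $i$ uses the corresponding swap policy. Then every prescribed policy, including $\pi_i$, receives exactly the observations it would receive in the market where $U_i(j)$ and $U_i(k)$ are interchanged. Play has the same law as in that market. Along the chosen horizons, the average in \eqref{eq:gain} therefore tends to $\gamma$.

Now suppose that the policies are ordinal. Replace $U_i$ by a utility function with the same ranking that is everywhere within $\gamma/4$ of the indicator of $S$, and let the swap policy use the new values. Neither the law of compliant play nor the law of play under the deviation changes. The left side of \eqref{eq:util} is then at least $\gamma - 2(\gamma/4) > 0$. \hfill$\square$

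\end{document}
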